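# Geometric Brackets for Transfer Learning in Decision Trees: Improper Learning of Rectangles at the Optimal Rate in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision tree can be transferred to a new domain by moving the boundaries of its leaf rectangles to fit a small target sample. For a rectangle with $d$ boundaries and $n$ examples, the best fit has the optimal excess error $O(\sqrt{d/n})$. Under the Exponential Time Hypothesis, however, it cannot be computed in $n^{o(d)}$ time. We remove this obstacle by allowing an output that is not a rectangle.

For every fixed $\gamma>0$, we give a deterministic algorithm that runs in $2^{O(d)}n^{1+\gamma}$ time and fits the sample at least as well as every rectangle. Its excess error is $O(\sqrt{d/n})$ for independent examples from any distribution, with any label noise. In $2^{O(d)}n^2$ time it matches every trade-off between precision and recall that rectangles achieve on the sample. For a source tree of depth $h$, we compute in $2^{O(h)}\mathrm{poly}(n)$ time a randomized classifier whose error is within $O(k^{1/2+\gamma}\sqrt{h/n})$ of the best revision of $k$ nodes. Under an exponential hardness hypothesis for noisy 3-XOR, no learner for rectangles attains the optimal rate in $2^{o(d)}\mathrm{poly}(n)$ time.

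**KEYWORDS:** Transfer learning, Decision trees, Agnostic learning, Rectangles

## 1 INTRODUCTION

Consider a fault detector, given as a decision tree, that was built for one network and must now serve another. Its tests may still use the right features, but some thresholds are wrong. The original training data is unavailable, and the new operator has few labeled examples.

Chaubal et al. [6] treat this problem geometrically. They expand the rectangles of the positive leaves to gain recall while limiting the loss of precision. They prove that optimal expansion is NP-hard, and propose fast heuristics and an exact integer program. The heuristics have no optimality guarantee, and their precision guarantee covers only the training sample. Expanding and shrinking at the same time is left open.

A satisfactory method would have three properties:

1. It competes with the best movement of the boundaries, on unseen target data and under arbitrary noise.
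2. It needs no more target examples than exhaustive search, up to a constant factor.
3. Its running time is close to linear in the number of examples.

For a single rectangle, the first two properties describe *agnostic learning* with optimal sample complexity. The algorithms known to us that achieve this take $n^{\Theta(d)}$ time, where $d$ is the number of boundaries.

**Our Contributions:** We obtain all three properties for a rectangle, at the cost of a factor $2^{O(d)}$ in running time (Section 3). For a leaf, $d$ is at most its depth, regardless of the number of features. The learner is *improper*: it outputs a rectangle together with a small hierarchy of corrections near the boundary. These corrections change the error bound by only a constant factor, independent of $d$ and $n$. Each boundary may move in either direction.

Section 4 treats a whole tree of depth $h$. To compete with the best revision of $k$ nodes up to error $\varepsilon$, it suffices to have $O(k^{1+2\gamma}h/\varepsilon^2)$ target examples. The output is a randomized classifier. For trees of logarithmic depth, the running time is polynomial in the size of the model, and the number of examples is only logarithmic in it.

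Section 5 shows that the base of the exponential can be brought arbitrarily close to 1 using $d\cdot\mathrm{poly}(1/\varepsilon)$ examples. It also shows, under stated hardness assumptions, that both the improper output and the exponential dependence on $d$ are necessary for our main result.

## 2 PRIOR WORK & LIMITATIONS

Segev et al. [25] introduced the STRUT and SER heuristics, which revise the thresholds and the structure of a source tree. Harviainen et al. [17] show that optimally adjusting $k$ thresholds is W[1]-hard in $k$.

Efficient agnostic learning of rectangles was studied by Maass [22]. With $m$ features, a rectangle of minimum training error can be found in $O(n^m)$ time [5], and conditional lower bounds show that the exponent must grow linearly [4, 15]. Recent fast agnostic learners address classes in the plane [14].

Existing improper methods save time by using more examples. Dyadic methods [13, 24] are fast in fixed dimension, but their sample bounds lose factors exponential in the dimension. For Boolean conjunctions and constant error, polynomial regression takes $2^{\tilde O(\sqrt d)}$ time [20], since improved to $2^{\tilde O(d^{1/3})}$ [9, 12]. The sample bounds of these algorithms are superpolynomial in $d$, whereas ours is linear.

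We build on several earlier ideas. Brackets for boxes appear in discrepancy theory [16], and summing errors over nested brackets is classical chaining [23]. Our reweighting resembles the construction of spanning trees with low crossing number [7]. Our recursion can be read as a communication protocol between a rectangle and a random point. In that form it is related to protocols for set disjointness under product distributions [2, 3], and to the device of naming a superset of a small set [18]. The new ingredient is a bracket family with an exponential moment bound, which controls the search time and the statistical error together.

## 3 GEOMETRIC BRACKETING

Each boundary of a rectangle is an upper bound on a feature or on its negation. Taking these signed features as coordinates, we write a rectangle with $d$ boundaries as
$$Q_\theta=\{x\in\mathbb R^d: x_i\le\theta_i\text{ for all }i\}.$$
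A general rectangle on $m$ features has $d=2m$. We also allow strict inequalities and infinite thresholds, which make no difference on a finite point set.

Examples $(x,y)$ have $y=1$ (positive), $y=-1$ (negative), or $y=0$ (ignored). For a set $H$, put
$$P(H)=\Pr[x\in H],\quad \mathrm{tp}(H)=\Pr[x\in H,\,y=1],\quad \mathrm{fp}(H)=\Pr[x\in H,\,y=-1].$$
Hats denote the corresponding sample frequencies. Recall is proportional to $\mathrm{tp}$, and precision is $\mathrm{tp}/(\mathrm{tp}+\mathrm{fp})$. The *gain* of $H$ is $\mathrm{tp}(H)-\mathrm{fp}(H)$. Its classification error is $\Pr[y=1]$ minus its gain.

Logarithms are binary, and comparisons and arithmetic have unit cost. We fix $\gamma\in(0,1/2]$. Hidden constants depend only on $\gamma$.

**Intuition.** With $2^{O(d)}$ guesses, we can locate all boundaries well enough to classify most points. Repeating this for $\log n$ rounds would cost $n^{O(d)}$. We choose the guesses so that most unresolved points are unresolved in very few coordinates. These points fall into a few groups, each involving a small fraction of the coordinates, so later rounds become geometrically cheaper. We solve the groups independently. This enlarges the hypothesis class, but the groups shrink so quickly that their statistical errors form a convergent series.

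**Theorem 1.** *Every sample $X$ of $n$ points in $\mathbb R^d$ determines a family $\mathcal H(X)$ of classifiers with the following properties.*

*(a) Every rectangle agrees on $X$ with some member. Each member has size $O(dn^\gamma)$ and is evaluated with $O(d+\log n)$ threshold comparisons.*

*(b) A member of maximum empirical gain can be found deterministically in $2^{O(d)}n^{1+\gamma}$ time. In $2^{O(d)}n^2$ time one can find, for every $b\in\{0,\dots,n\}$, a member with the most positive examples among those containing at most $b$ negative examples.*

*(c) Suppose the examples are i.i.d. Let $0<\xi<1$ and $\Delta=\sqrt{(d+\log(1/\xi))/n}$. With probability at least $1-\xi$, every member of $\mathcal H(X)$ and every rectangle satisfies*
$$|\mathrm{tp}-\widehat{\mathrm{tp}}|=O(\Delta),\qquad|\mathrm{fp}-\widehat{\mathrm{fp}}|=O(\Delta).$$

*In particular, the member of maximum empirical gain has error at most that of the best rectangle plus $O(\Delta)$.*

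Rectangles $Q_\theta$ have VC dimension $d$, so for $n\ge d$ no learner has a better worst-case rate than $\sqrt{d/n}$ [11].

**Brackets.** A *bracket* on a coordinate set $J$ consists of numbers $\ell_i<u_i$ for $i\in J$, possibly infinite. It *fits* $\theta$ if $\ell_i\le\theta_i<u_i$ for all $i\in J$. At coordinate $i$, a point has one of three statuses: *inside* if $x_i\le\ell_i$, *outside* if $x_i\ge u_i$, and *undecided* otherwise.

The bracket *excludes* a point that is outside at some coordinate. For any other point, $w(x)$ denotes its number of undecided coordinates. The bracket *accepts* the point if $w(x)=0$.

**Lemma 1.** *Let $Y$ consist of $m\ge1$ points, let $|J|=D\ge1$, and let $\lambda>0$. There is a list of at most $\binom{D+\lfloor2\lambda D\rfloor}{D}$ brackets on $J$ such that every finite $\theta$ is fitted by one of them, and each of them satisfies*
$$\sum_{x\in Y\text{ not excluded}}\big((1+\lambda)^{w(x)}-1\big)\le m.\tag{1}$$
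*The list can be generated in $O(Dm\log(2m))$ time per bracket.*

*Proof.* Give each point weight 1, and put $\rho=m/(\lambda D)$. We process the coordinates in order.

At coordinate $i$, define cut points from the current weights. Let $c_0=\infty$. Let $c_{a+1}$ be the largest real $c$ for which the points with $c\le x_i<c_a$ have weight at least $\rho$. If there is no such $c$, put $c_{a+1}=-\infty$ and stop. Every real number lies in exactly one interval $[c_{a+1},c_a)$. The points with $x_i\ge c_a$ have weight at least $a\rho$. By maximality, those with $c_{a+1}<x_i<c_a$ have weight less than $\rho$.

Branch over the index $a_i$ of an interval, setting $\ell_i=c_{a_i+1}$ and $u_i=c_{a_i}$. Set the weights of the outside points to zero, and multiply the weights of the undecided points by $1+\lambda$. Then move to the next coordinate. Some branch fits any given $\theta$.

Each step adds at most $\lambda\rho=m/D$ weight, so at most $m$ is added in total. A point that is not excluded has gained exactly $(1+\lambda)^{w(x)}-1$, which proves (1).

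The total weight removed is at most $2m$, so $\sum_i a_i\le2m/\rho=2\lambda D$. The vector $(a_i)$ determines the branch, and counting these vectors gives the bound on the list. Each step needs only a sort and a scan. □

For $\lambda\ge1$, the list has at most $(9\lambda)^D$ brackets. Moreover, for each $w\ge1$, inequality (1) shows that at most $m\lambda^{-w}$ points have $w(x)=w$.

**Nested Rules.** Let $t\ge2$ be an integer. For each $J$ and each $w\ge1$, fix a partition of $J$ into $tw$ blocks of size at most $\lceil|J|/(tw)\rceil$, allowing empty blocks. A point with $w(x)=w$ has *type* $(w,J')$, where $J'$ is the union of the blocks containing its undecided coordinates. For a given $w$ there are at most $\sum_{i\le w}\binom{tw}{i}\le(et)^w$ types, and
$$|J'|\le|J|/t+w.\tag{2}$$

A *rule* on $J$ consists of a bracket on $J$ and, for some types $(w,J')$, a child rule on $J'$. It accepts the points accepted by its bracket and rejects those excluded. Any other point is passed to the child for its type, or rejected if that child is missing.

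**Algorithm 1** Fit$(Y,J)$

```
1: for each bracket listed by Lemma 1 for (Y, J) do
2:     g ← sum of the labels of the accepted points of Y
3:     for each type τ = (w, J') that occurs in Y do
4:         (H_τ, g_τ) ← Fit(points of Y of type τ, J')
5:         g ← g + g_τ
6: return the rule (bracket, children H_τ) with largest g, and this g
```

We call Fit$(X,\{1,\dots,d\})$. The family $\mathcal H(X)$ consists of the rules obtained by choosing *any* listed bracket in each call, in place of the best one. A *state* is a call together with one of its brackets. The *level* of a state, or of a node in a rule, is the sum of the values $w$ in the types leading to it.

**Setting hyperparameters.** Put $t=\lceil3/\gamma\rceil+1$ and $\kappa=2et$. Let $\lambda$ be the least power of two with $\lambda^{\gamma/3}\ge81\kappa$. Three facts hold at level $W$.

- **(F1)** At most $n\lambda^{-W}$ sample points reach any state, by (1). Hence $W\le\log_\lambda n$.
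- **(F2)** At most $\kappa^W$ sequences of types lead to level $W$, since $W$ has at most $2^W$ compositions. In particular, one rule has at most $\kappa^W$ nodes at this level.
- **(F3)** The sizes of the coordinate sets on a path to level $W$ sum to at most $\frac{t}{t-1}(d+W)\le(1+\gamma/3)(d+W)$. This follows by summing (2).

*Proof of Theorem 1(a) and (b).* Given $\theta$, choose a fitting bracket in every call. By induction, a point reaching a node with coordinate set $J$ has $x_i\le\theta_i$ for all $i\notin J$. Accepted points therefore lie in $Q_\theta$, and excluded points do not. No sample point meets a missing child, so the rule agrees with $Q_\theta$ on $X$. The size and evaluation bounds follow from (F1)–(F3).

The children of a state receive disjoint sets of points, and their rules are chosen independently. Thus Algorithm 1 maximizes empirical gain over $\mathcal H(X)$. By (F2) and (F3), the number of states at level $W$ is at most
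$$\kappa^W(9\lambda)^{(1+\gamma/3)(d+W)}\le(9\lambda)^{2d}\lambda^{(1+2\gamma/3)W}.\tag{3}$$
Each costs $O(dn\lambda^{-W}\log(2n))$ time. Summing over $W\le\log_\lambda n$ gives $2^{O(d)}n^{1+\gamma}$.

For the second algorithm, each call returns a table holding the largest number of positives for each allowance of negatives. In a state with $m$ points, merging in the table of a child with $m'$ points takes $O(mm')$ time. A state therefore costs $O(dm^2)$. By (3) and (F1), the total is
$$2^{O(d)}n^2\sum_W\lambda^{(2\gamma/3-1)W}=2^{O(d)}n^2.\qquad\square$$

**Generalization.** The brackets depend on the sample, so we bound the complexity of all brackets at once. The next count avoids a factor of $\log d$.

**Lemma 2.** *Fix $j\ge0$ and a sequence of $E\le3d(j+1)$ coordinates, with repetitions allowed. Fix a set $\Sigma\subseteq\{\text{inside},\text{undecided}\}^E$ of strings, each with at most $j$ undecided entries. Consider the family of sets*
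$$\{x:\text{the string of statuses of }x\text{ lies in }\Sigma\}$$
*as the $E$ intervals vary. A union of $M$ such families has VC dimension $O(d(j+1)^2+\log M)$.*

*Proof.* Take $N$ points and perform the $E$ tests in order. Drop a point once it is outside, or undecided for the $(j+1)$st time. At each test, record how many remaining points are outside and how many are undecided.

Status is monotone in the tested coordinate. By induction, these records determine the status of every remaining point, and hence the selected subset. Each point contributes at most $j+1$ to the sum of the records. With $G=6d(j+1)\ge2E$, one family therefore selects at most
$$\binom{(j+1)N+G}{G}\le\Big(e\big(1+\tfrac N{6d}\big)\Big)^G$$
subsets. If the union shatters the points, then $N\le\log M+G\big(2+2\sqrt{N/(6d)}\big)$. This gives the claim. □

A *cell of level $W$* is the set of points of $\mathbb R^d$ that reach a level-$W$ node of some rule, with arbitrary brackets, intersected with any rectangle. Let $\mathcal C_j$ be the family of cells of level at most $j$. It does not depend on the sample.

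By (F3), such a cell is described by at most $2(d+j)+d$ tests. By (F2), there are at most $2\kappa^j$ sequences of types. Lemma 2 therefore bounds the VC dimension of $\mathcal C_j$ by $O(d(j+1)^2)$.

We use the following theorem of Li, Long and Srinivasan [21]. Let a family have VC dimension at most $V$, let $\alpha,\nu\in(0,1/2]$, and let $\eta\ge1$. There is an absolute constant $c$ such that, if $n\ge c(V\log(1/\nu)+\eta)/(\alpha^2\nu)$, then with probability at least $1-2^{-\eta}$ every member $A$ satisfies
$$|P(A)-\hat P(A)|\le\alpha\big(P(A)+\hat P(A)+\nu\big).$$

For arbitrary $n$, put $a=(V\log(1/\nu)+\eta)/n$. Apply the theorem with $\nu'=\max\{\nu,4ca\}$ and $\alpha=\sqrt{ca/\nu'}$. With probability at least $1-2^{-\eta}$, we obtain
$$|P(A)-\hat P(A)|=O(\sqrt{\nu a}+a)\quad\text{whenever }\min\{P(A),\hat P(A)\}\le2\nu.\tag{4}$$
If $\nu'>1/2$, this bound is trivial.

**Lemma 3.** *With probability at least $1-\xi/2$, the following holds for all integers $j\ge0$ with $2^{-j}\ge\Delta^2$. If $A\in\mathcal C_j$ and $\hat P(A)\le2^{-j}$, then $P(A)$, $\mathrm{tp}(A)$ and $\mathrm{fp}(A)$ are within $O((j+1)^32^{-j/2}\Delta)$ of their empirical values.*

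*Proof.* Apply (4) to $\mathcal C_j$ and to its restrictions to positive and to negative examples. Use $\nu=2^{-j-1}$ and $\eta=\log(1/\xi)+j+4$. Then $a=O((j+1)^3\Delta^2)$, and $\Delta\le2^{-j/2}$. A union bound over $j$ finishes the proof. □

*Proof of Theorem 1(c).* Assume $\Delta\le1$ and that the event of Lemma 3 holds. The case $j=0$ covers rectangles.

Let $H\in\mathcal H(X)$, and let $L$ be the largest integer with $\lambda^{-L}\ge\Delta^2$. Each node of level $W\le L$ gives three cells: the points reaching it, those accepted there, and those reaching it but not excluded there. By (F1), Lemma 3 applies to each with $j=W\log\lambda$. By (F2), the deviations over all these cells sum to
$$O\Big(\Delta\sum_{W\ge0}\kappa^W(W+1)^3\lambda^{-W/2}\Big)=O(\Delta).$$

Let $A$ be the set of points accepted at levels at most $L$, and $A'$ the set excluded at those levels. The deviations of both sets are $O(\Delta)$. Let $Z$ be the complement of $A\cup A'$. Every sample point in $Z$ reaches a node of level greater than $L$, so
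$$\hat P(Z)\le\sum_{W>L}(\kappa/\lambda)^W=O(\Delta^{2-2\gamma/3}).\tag{5}$$
This is $O(\Delta)$. Since $A$, $A'$ and $Z$ partition the space, $P(Z)=O(\Delta)$ as well. Finally $A\subseteq H\subseteq A\cup Z$, which proves the claim. □

We can now answer the expansion problem of [6], with the output relaxed to a rule. There, the required precision $p$ is $1-\delta$ times the precision of the source rectangle.

**Corollary 1.** *Given a source rectangle $\mathcal R$, binary labels, and a precision level $p$, either of the following can be computed in $2^{O(d)}n^2$ time, provided a rectangle of the stated kind exists.*

*(a) A classifier containing $\mathcal R$, with empirical precision at least $p$, whose empirical recall is at least that of every rectangle containing $\mathcal R$ with empirical precision at least $p$.*

*(b) For i.i.d. examples, a classifier $H\supseteq\mathcal R$ that, with probability at least $1-\xi$, has true precision at least $p-O(\Delta)/P(H)$, and satisfies $\mathrm{tp}(H)\ge\mathrm{tp}(Q)-O(\Delta)$ for every rectangle $Q\supseteq\mathcal R$ with true precision at least $p$.*

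*Proof.* Relabel the examples in $\mathcal R$ by 0, compute the $n+1$ rules of Theorem 1(b), and add $\mathcal R$ to each. For every $Q\supseteq\mathcal R$, some candidate has at least as many positives as $Q$ and no more negatives. This gives (a).

For (b), let $\varepsilon=O(\Delta)$ bound the deviations of all candidates and all such $Q$. This uses Theorem 1(c), and Hoeffding's inequality for $\mathcal R$. Maximize $\widehat{\mathrm{tp}}$ among the candidates with $(1-p)\widehat{\mathrm{tp}}-p\,\widehat{\mathrm{fp}}\ge-\varepsilon$. If $Q$ has true precision at least $p$, then the candidate dominating it qualifies. The chosen $H$ therefore has $\mathrm{tp}(H)\ge\mathrm{tp}(Q)-2\varepsilon$ and $(1-p)\mathrm{tp}(H)-p\,\mathrm{fp}(H)\ge-2\varepsilon$. □

Taking $\mathcal R=\emptyset$ allows the boundaries to expand and shrink simultaneously.

We remark that Theorem 1 also detects a change of domain. Draw each example from one of two distributions by a fair coin, and label it by the coin. Maximize the empirical gain for both choices of sign. If the distributions are equal, both values are $O(\Delta)$. If their distribution functions differ somewhere by a sufficiently large multiple of $\Delta$, one value exceeds that bound. This is a two-sample test for Kolmogorov–Smirnov distance that runs in $O(n^{1+\gamma})$ time in every fixed dimension. The near-linear tests of [19] estimate the distance itself, which ours does not, and cover $d\le4$.

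## 4 LINEAR PROGRAMMING

We now move several rectangles jointly. A *template* consists of a fixed subset $S$ of the feature space, called its *mask*, and $h\ge1$ signed features. Shorter lists of features are padded with constants. A *piece* is the intersection of $S$ with any rectangle in those $h$ coordinates.

A randomized classifier is a function $f$ with values in $[0,1]$, giving the probability of predicting the positive class. The quantities $\mathrm{tp}$ and $\mathrm{fp}$ extend to it by expectation.

**Theorem 2.** *Suppose we are given $z$ templates, $k\ge1$, $0<\xi<1$, and $n$ i.i.d. examples. In $2^{O(h)}\mathrm{poly}(z,n)$ time and mask evaluations, one can compute randomized classifiers $f_0,\dots,f_n$ with the following guarantee. Let*
$$\varepsilon=O\Big(k^{1/2+\gamma}\sqrt{(h+\log(z/\xi))/n}\Big).$$
*For any fixed disjoint union $B$ of at most $k$ pieces, with probability at least $1-\xi$:*

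*(a) for every $b$, both $\mathrm{tp}(f_b)$ and $\mathrm{fp}(f_b)$ are within $\varepsilon$ of their empirical values;*

*(b) for some $b$, $\mathrm{tp}(f_b)\ge\mathrm{tp}(B)-\varepsilon$ and $\mathrm{fp}(f_b)\le\mathrm{fp}(B)+\varepsilon$.*

In this section put $\Delta=\sqrt{(h+\log(z/\xi))/n}$, and define $L$ from it as before. We may assume $k\Delta^2\le1$, since otherwise the theorem is trivial. Let $\mathcal C_j$ now contain the cells of all templates, each intersected with its mask. The count in Lemma 2 gives VC dimension $O(h(j+1)^2+\log z)$, so Lemma 3 holds with this $\Delta$.

For each template, run Algorithm 1 on the sample points in its mask. For every state of level $W\le L$, call the set of points of the mask accepted there an *atom*. By (3), there are at most $z2^{O(h)}n^2$ atoms.

The *grade* of an atom $A$ is the largest integer $j$ with $2^{-j}\ge\max\{\hat P(A),\Delta^2\}$. By (F1), $j\ge W$, so $A\in\mathcal C_j$. The *price* of $A$ is $\omega(A)=2^{-\lceil qj\rceil}$, where $q=(1-\gamma)/2$. For each $b\in\{0,\dots,n\}$ we solve the following linear program.

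**Variables:** There is a coefficient $\alpha_A\ge0$ for each atom, defining the score $s(x)=\sum_A\alpha_A\mathbf 1_A(x)$. For each positive example $x$, there is a variable $c_x$ with $c_x\le1$ and $c_x\le s(x)$.

**Constraints:** We limit the false positives and the total price:
$$\sum_{x\text{ negative}}s(x)\le b,\qquad\sum_A\alpha_A\,\omega(A)\le\Lambda:=\lceil8k^{1/2+\gamma}\rceil.$$

**Objective function:** Maximize $\sum_xc_x$, and output $f_b=\min\{1,s\}$.

*Proof of Theorem 2.* We begin with (a). On the event of Lemma 3, every atom of grade $j$ belongs to
$$\mathcal D_j=\{A\in\mathcal C_j:P(A)\le C(j+1)^32^{-j}\}$$
for a constant $C\ge1$. Here and below, $j\ge0$ ranges over the integers with $2^{-j}\ge\Delta^2$. Consider all finite nonnegative combinations $s$ of indicators from these families with total price at most $\Lambda$. Let $\mathcal F$ be the class of the resulting functions $\min\{1,s\}$. It does not depend on the sample, and on this event it contains every $f_b$.

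Let $\sigma_1,\dots,\sigma_n$ be independent random signs, and write $x^{(i)}$ for the $i$th example. Apply (4) to the pairs $(x^{(i)},\sigma_i)$ and the sets $A\times\{1\}$ and $A\times\{-1\}$, with $\nu=\min\{1/2,C(j+1)^32^{-j}\}$. The two sets have equal probability. Integrating the tail bound over $\eta$ gives
$$\mathbb E\sup_{A\in\mathcal D_j}\Big|\frac1n\sum_i\sigma_i\mathbf 1_A(x^{(i)})\Big|=O\big((j+1)^32^{-j/2}\Delta\big).$$
The coefficients of grade $j$ sum to at most $2\Lambda2^{qj}$. The Rademacher complexity of the scores is therefore
$$O\Big(\Lambda\Delta\sum_j(j+1)^32^{-\gamma j/2}\Big)=O(\Lambda\Delta).$$
Clipping at 1 and multiplying by a label indicator are 1-Lipschitz operations. Contraction, symmetrization and McDiarmid's inequality [26, Chapter 26] now bound all deviations over $\mathcal F$ by $O(\Lambda\Delta)$, with probability at least $1-\xi/4$. This proves (a).

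For (b), let $b$ be the number of negative examples in $B$. For each piece $B_i$ containing a sample point, take the rule from Theorem 1(a), and give coefficient 1 to its atoms. On the sample, these atoms are disjoint subsets of $B$. The first constraint is thus satisfied.

Put $\mu_i=\max\{\hat P(B_i),\Delta^2\}$. An atom of $B_i$ at level $W$ has price at most
$$2\min\{\mu_i,\lambda^{-W}\}^q\le2\mu_i^{1/2-\gamma}\lambda^{-\gamma W/2}.$$
There are at most $\kappa^W$ such atoms, and $\kappa\lambda^{-\gamma/2}\le1/2$. The piece therefore costs at most $4\mu_i^{1/2-\gamma}$. Disjointness gives $\sum_i\mu_i\le1+k\Delta^2\le2$. By concavity, the total price is at most $\Lambda$.

By (5), the fraction of the sample that lies in $B$ but in none of the chosen atoms is $O(k\Delta^{2-2\gamma/3})$. This is $O(\Lambda\Delta)$, because $\Delta\le k^{-1/2}$. The optimal solution hence satisfies
$$\widehat{\mathrm{tp}}(f_b)\ge\widehat{\mathrm{tp}}(B)-O(\Lambda\Delta),\qquad\widehat{\mathrm{fp}}(f_b)\le\widehat{\mathrm{fp}}(B).$$
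Part (a), and Hoeffding's inequality for $B$ with failure probability $\xi/4$, complete the proof. □

A *$k$-revision* of a tree changes at most $k$ nodes. A change moves a threshold by any amount, flips a leaf label, or replaces a subtree by a leaf.

**Corollary 2.** *Given a source tree $T$ of depth $h\ge1$, parameters $k\ge1$ and $0<\xi<1$, and $n$ i.i.d. target examples, one can compute a randomized classifier in $2^{O(h)}\mathrm{poly}(n)$ time. With probability at least $1-\xi$, its error exceeds that of the best $k$-revision by*
$$O\Big(k^{1/2+\gamma}\sqrt{(h+\log(1/\xi))/n}\Big).$$
*The separate guarantees on $\mathrm{tp}$ and $\mathrm{fp}$ in Theorem 2 also hold, with this error, against any fixed $k$-revision.*

*Proof.* For every node $v$ of $T$, we create templates whose features are those tested on the path to $v$. One has the whole space as its mask. The others have masks $S_{v,v'}$, where $v'$ is a descendant of $v$ or is absent. The set $S_{v,v'}$ contains the points that, when started at $v$ in $T$, reach a positive leaf without visiting $v'$. There are $2^{O(h)}$ templates.

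Fix a $k$-revision $T^\star$. Close its set of changed nodes under lowest common ancestors, obtaining a set $M$ with $|M|\le2k$. Deleting $M$ from $T^\star$ leaves at most $2|M|+1$ components, all consisting of unchanged nodes.

Each component has a top node $v$ and at most one node $v'\in M$ directly below it. Indeed, two such nodes would have their lowest common ancestor in the component. The points ending at positive leaves of the component are exactly those of $S_{v,v'}$ that reach $v$ in $T^\star$. They form one piece.

Each positive leaf in $M$ contributes one more piece, and there are at most $k$ such leaves. Thus the positive region of $T^\star$ is a disjoint union of at most $6k$ pieces. Apply Theorem 2, and select the $f_b$ with the largest empirical gain. □

The exponent of $k$ is optimal up to $\gamma$. Flipping the labels of $k$ nonempty leaves already shatters $k$ points, which forces excess error $\Omega(\sqrt{k/n})$ for $n\ge k$ [11].

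## 5 TRADE-OFFS

### 5.1 Varying the amount of target data

The constant in $2^{O(d)}$ is large. It can be made as small as desired while the number of examples remains linear in $d$.

**Theorem 3.** *Let $r\ge2$ be an integer and let $\varepsilon,\xi\in(0,1/2]$. Rectangles with $d$ boundaries can be learned agnostically and improperly, to excess error $\varepsilon$ with probability $1-\xi$, from*
$$n=(d+\log(1/\xi))\,(1/\varepsilon)^{O(r\log r)}$$
*examples in $r^{O(d/r)}n^{O(1)}$ time. The hidden constants are absolute.*

*Proof.* We use three independent samples of size $n$. Apply Lemma 1 to the first with $\lambda=1/r$. It lists $r^{O(d/r)}$ brackets.

Put $w_0=\lceil r\log(2/\varepsilon)\rceil$, and call a point *heavy* if it is not excluded and $w(x)>w_0$. Since $(1+1/r)^r\ge2$, inequality (1) shows that at most $\varepsilon n$ sample points are heavy. The heavy set is a rectangle minus a subset of the form in Lemma 2, with $j=w_0$. By uniform convergence, its true probability is at most $2\varepsilon$ for every listed bracket, except with probability $\xi/3$.

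Define types using $r$ in place of $t$. At most $K=(er)^{w_0+1}$ types have $w\le w_0$, and each involves at most $d/r+w_0$ coordinates. For every bracket and every such type, run the learner of Theorem 1 with $\gamma=1/2$ on the second sample. Use only the coordinates of the type, and give label 0 to all examples not of that type.

Each bracket now yields a classifier. It accepts the accepted points, rejects the excluded and heavy points, and passes any other point to the rule for its type.

Fix a rectangle $Q_\theta$ whose gain is within $\varepsilon$ of optimal, and a listed bracket that fits $\theta$. On each type, $Q_\theta$ coincides with a rectangle in the coordinates of that type. If $n$ is a sufficiently large multiple of $K^2(d+\log(K/\xi))/\varepsilon^2$, then with probability $1-\xi/3$ every run for this bracket loses at most $\varepsilon/K$ in gain. Its classifier is then within $4\varepsilon$ of optimal.

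There are $2^{O(d)}$ classifiers in all, so the third sample selects one within a further $\varepsilon$, with probability $1-\xi/3$. Each run takes $2^{O(d/r+w_0)}n^{3/2}$ time, and $2^{w_0}\le K\le n$. Rescaling $\varepsilon$ gives the theorem. □

For large fixed $r$, this gives time $1.01^d\,\mathrm{poly}(n)$ from $d\cdot\mathrm{poly}(1/\varepsilon)$ examples at constant confidence. For constant $\varepsilon$ and $r\approx\sqrt d$, it recovers the $2^{\tilde O(\sqrt d)}$ bound of polynomial regression.

### 5.2 Comparison to lower bounds

We use an exponential form of the noisy 3-XOR assumption (compare [1]). An instance has $cN$ independent random triples of literals, each on three distinct variables out of $N$. In the *null* case, their labels are independent fair bits. In the *planted* case, each label is the XOR of its literals under a hidden random assignment, flipped independently with probability $1/4$. The hypothesis is that, for every constant $c$, no randomized $2^{o(N)}$-time algorithm distinguishes the two cases with constant advantage.

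Both parts below use known reductions. Part (a) follows from [15], and part (b) uses the method of [10].

**Proposition 1.** *Consider an agnostic learner for rectangles with excess error $O(\sqrt{d/n})$ and success probability $2/3$.*

*(a) If it always outputs a rectangle, then under the randomized Exponential Time Hypothesis it cannot run in $g(d)n^{o(d)}$ time for any computable $g$.*

*(b) Under the hypothesis above, training and prediction cannot both take $2^{o(d)}\mathrm{poly}(n)$ time, whatever the form of the output.*

*Proof.* (a) Giannopoulos et al. [15] map a graph on $N$ vertices to $m=O(k^2N^2)$ labeled points in $\mathbb R^{2k}$. The graph has a $k$-clique exactly when some rectangle contains $k+1$ positive points and no negative point.

Give positives weight 1 and negatives weight $m$, and normalize. A rectangle of maximum gain contains no negatives and as many positives as possible. Distinct gains differ by at least $1/m^2$. With $d=4k$, the learner thus finds an optimal rectangle from $O(km^4)$ examples. This decides $k$-Clique in $g'(k)N^{o(k)}$ time for a computable $g'$, contradicting the hypothesis by [8].

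(b) Use one coordinate per literal, so $d=2N$, and encode a triple by its indicator vector. Let $\theta$ be the indicator vector of the true literals. Then $Q_\theta$ contains exactly the triples of three true literals.

In the planted case, these triples have probability $1/8$ and are positive with probability $3/4$. So $Q_\theta$ has error $7/16$, and the learner reaches error at most $15/32$ from $O(N)$ examples. In the null case, every classifier has error $1/2$. Testing the output on $N$ further examples distinguishes the cases. □

## 6 CONCLUSION

Rectangles can be learned improperly at the optimal statistical rate in $2^{O(d)}n^{1+\gamma}$ time, under any distribution and any label noise. This gives guarantees on unseen data for expanding and shrinking a leaf. For source trees of logarithmic depth, it gives polynomial-time transfer from a number of target examples that is nearly linear in the number of changed nodes and logarithmic in the size of the tree.

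Our constants are large, and we make no claim about practical running times. It remains open whether the factor $k^\gamma$ in Corollary 2 can be removed within the same time bound, and whether comparable guarantees hold for the majority vote of a random forest.
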